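# ROUNDING VIA HALVING: A SHORT PROOF OF THE TIGHT DEVIATION BOUND FOR CONSTRAINED MIXED-INTEGER OPTIMAL CONTROL ON EQUIDISTANT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bestehorn and Kirches proved that a relaxed control with $M$ modes on an equidistant grid of $N$ intervals can be rounded, in $\mathcal O(NM\sqrt{N+M})$ operations, to a binary control that respects its zero entries and has integrated control deviation at most the mesh size. We give a short self-contained proof. The integrated control is scaled by a power of two, truncated, and then halved repeatedly, each halving being supplied by one parity argument. This gives the strict deviation bound together with a runtime of $\mathcal O(NM\log(N+M))$ unit-cost arithmetic operations. No matching theorem, flow theorem or estimate of accumulated rounding errors is needed.

**Key words.** Mixed-Integer Optimal Control, Vanishing Constraints, Matrix Rounding, Chairman Assignment

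**AMS subject classifications.** 49M25, 90C11, 90C27, 11K38

## 1. Introduction.

A Mixed-Integer Optimal Control Problem (MIOCP) asks for the best way to switch a dynamical system between $M$ modes. The decomposition approach [14] first solves a relaxation in which the modes may be mixed. It then replaces the relaxed control $\widetilde\alpha$ by a binary control $\widetilde\omega$, constant on the intervals of a grid with mesh size $\overline\Delta$, such that

$$
d(\widetilde\omega,\widetilde\alpha):=\sup_{\tau\in[0,T]}\Big\|\int_0^\tau[\widetilde\alpha(s)-\widetilde\omega(s)]\,\mathrm ds\Big\|_\infty\le\theta\overline\Delta. \tag{1.1}
$$

If the state constraints depend on the mode, the rounding should also avoid every mode on the intervals where its relaxed weight vanishes [10, 13]. The main theorem of Bestehorn and Kirches [4, Theorem 4.4] states that, on an equidistant grid, both requirements can be met with $\theta=1$ in time $\mathcal O(NM\sqrt{N+M})$.

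Three kinds of proof are available; see Table 1.

*Matchings.* The proof in [4] builds a bipartite graph, verifies Hall's condition on both sides, combines the two matchings, and applies the Hopcroft–Karp algorithm. The existence statement goes back to Tijdeman [15], who also used Hall's theorem; see the account in [12].

*Flows.* Existence also follows from the integrality of network flows, as in Knuth's two-way rounding [11]; see also [12, Section 1]. This deduction is very short once integrality is granted. The runtime then requires a fast algorithm for computing or rounding flows, such as those in [5, 9].

*Bitwise rounding.* The closest earlier work is by Doerr, Friedrich, Klein and Osbild [7]. They round a matrix in time $\mathcal O(NM\log(NM))$ with error below one in all initial row and column sums. They pad the matrix to integral row and column sums, solve the half-integral case, and apply it digit by digit to a truncation of the input. The truncation errors add up along the columns. To stay below one, they import a sharpened form of the binary rounding method from [6]; see [7, Lemma 6 and Theorem 10].

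**Table 1.** *Results on which the proofs rely.*

| Approach | For the deviation bound | For the runtime |
|---|---|---|
| Matchings [4] | Hall's theorem, theorem on combining matchings | Hopcroft–Karp algorithm |
| Flows [11, 12] | Integrality of flows | Fast flow or flow rounding algorithm |
| Bitwise rounding [7] | Sharpened binary rounding [6] | Algorithmic form of that result |
| This article | None | None |

**1.1. Contribution.** We prove [4, Theorem 4.4], including its runtime, from first principles. The contribution is the proof: the strict inequality and the logarithmic factor that we obtain already appear in [15] and [7], respectively.

The simplification comes from truncating and rounding the *integrated* control instead of the control. Truncation keeps each integral between its two neighboring integers. It also preserves monotonicity in time and keeps the integral constant wherever the control vanishes. Hence no error accumulates. Only the row sums are disturbed, and one slack column repairs them.

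The individual devices are known. Rounding digit by digit is due to Beck and Spencer [3], and Gabow [8] halved graphs along Euler partitions. Removing a small amount of padding by always keeping the better half is Alon's idea [1]; Cohen's flow rounding [5] is related. Our Lemma 3.1 amounts to a balanced two-coloring of intervals, for which see [2].

We also include a known example showing that $\theta=1$ is best possible. The other results of [4], such as those on minimizing the deviation of a given instance and on switching costs, are not treated here.

**1.2. Structure of the Remainder.** Section 2 states the rounding problem. Section 3 proves the halving lemma and gives the algorithm. Section 4 proves the theorem and its tightness, and Section 5 concludes.

**1.3. Notation.** We write $[N]=\{1,\dots,N\}$. Rows correspond to time intervals and columns to modes. The *increments* of a matrix $X$ with $N$ rows are the numbers $X_{t,i}-X_{t-1,i}$ for $t\in[N]$, where $X_{0,i}:=0$. Arithmetic operations, comparisons and floors have unit cost, as is implicit in [4].

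## 2. The rounding problem.

**Assumption 2.1.** *The horizon $[0,T]$ is divided into $N$ intervals of equal length $\overline\Delta$.*

We represent a control by the matrix of its averages over these intervals. A *relaxed control* is thus a matrix $\alpha\in[0,1]^{N\times M}$ whose rows sum to one. A *binary control* is such a matrix $\omega$ with entries in $\{0,1\}$. Their *integrated controls* are

$$
A_{t,i}:=\sum_{k=1}^t\alpha_{k,i},\qquad \Omega_{t,i}:=\sum_{k=1}^t\omega_{k,i}.
$$

Each component of the integrand in (1.1) has constant sign on each interval. The supremum is therefore attained at a grid point, and

$$
d(\omega,\alpha)=\overline\Delta\,\max_{t,i}|A_{t,i}-\Omega_{t,i}|. \tag{2.1}
$$

**Definition 2.2** (Rounding problem (CIA-VC), [4, Definition 2.5]). *Given a relaxed control $\alpha$ and a number $\theta$, find a binary control $\omega$ with $d(\omega,\alpha)\le\theta\overline\Delta$ and*

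$$
\alpha_{t,i}=0\ \Rightarrow\ \omega_{t,i}=0\qquad\text{for all }t\in[N],\ i\in[M]. \tag{VC}
$$

This is the problem solved in [4, Theorem 4.4]. There $\alpha$ is a solution of the relaxed MIOCP, and the two conditions on $\omega$ are what the approximation theory of [10, 13] requires for feasibility up to a tolerance. We allow any relaxed control $\alpha$.

## 3. Rounding via halving (RVH).

To halve an integer matrix, we must decide which odd entries to round up and which to round down. The following lemma makes this choice.

**Lemma 3.1.** *Let $X\in\mathbb Z^{N\times K}$ have even row sums. In $\mathcal O(NK)$ operations one can find an integer matrix $S\equiv X\pmod 2$ whose rows sum to zero and whose entries and increments all lie in $\{-1,0,1\}$.*

*Proof.* A *run* is a maximal block of consecutive odd entries in a column. Form a multigraph on the grid points $0,\dots,N$ by regarding each run, occupying rows $a+1,\dots,b$, as an edge between $a$ and $b$.

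The degree of $t$ is the number of columns in which rows $t$ and $t+1$ differ in parity, where rows $0$ and $N+1$ are taken to be zero. This number is even because both rows have even sum. A walk along unused edges can therefore get stuck only where it started. Repeating such walks splits the edges into closed walks in $\mathcal O(NK)$ operations.

Let $S$ equal $1$ on the runs traversed forward in time, $-1$ on those traversed backward, and $0$ elsewhere. The runs meeting row $t$ are the edges between $\{0,\dots,t-1\}$ and $\{t,\dots,N\}$. A closed walk passes between these sets equally often in both directions, so row $t$ of $S$ sums to zero. Vertically adjacent nonzero entries of $S$ lie in the same run and are equal, so every increment lies in $\{-1,0,1\}$. ∎

We call the integer matrices $(X+S)/2$ and $(X-S)/2$ the *halves* of $X$. They add up to $X$, and in each of them

$$
\begin{gathered}
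\text{every row sum of $X$ is halved exactly, and}\\
\text{every entry or increment $q$ of $X$ becomes $\lfloor q/2\rfloor$ or $\lceil q/2\rceil$.}
\end{gathered}\tag{3.1}
$$

**Algorithm 3.2** (RVH). *Given a relaxed control $\alpha$, let $L:=\lceil\log_2(NM)\rceil$ and $D:=2^L$.*

1. *Set $X_{t,i}:=\lfloor DA_{t,i}\rfloor$ for $t\in[N]$ and $i\in[M]$. Append the slack column $X_{t,M+1}:=Dt-\sum_{i=1}^M X_{t,i}$.*
2. *Repeat $L$ times: replace $X$ by the half whose slack column has the smaller sum, breaking ties arbitrarily.*
3. *Return the matrix $\omega$ of increments of the first $M$ columns of $X$.*

Figure 1 illustrates the algorithm on the instance used in the first two figures of [4].

$$
\alpha=\frac1{21}\begin{bmatrix}6&5&5&5\\0&8&7&6\\0&0&10&11\\15&6&0&0\end{bmatrix}
\Rightarrow
\left[\begin{array}{cccc|c}4&3^+&3^-&3^+&3^-\\4&9^+&9^-&8&2\\4&9^+&16&16&3^-\\16&14&16&16&2\end{array}\right]
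\to
\left[\begin{array}{cccc|c}2&2&1^+&2&1^-\\2&5^+&4&4&1^-\\2&5^+&8&8&1^-\\8&7^+&8&8&1^-\end{array}\right]
$$

$$
\to
\left[\begin{array}{cccc|c}1^-&1^+&1^+&1^-&0\\1^-&3^+&2&2&0\\1^-&3^+&4&4&0\\4&4&4&4&0\end{array}\right]
\to
\left[\begin{array}{cccc|c}0&1^+&1^-&0&0\\0&2&1^-&1^+&0\\0&2&2&2&0\\2&2&2&2&0\end{array}\right]
\to
\left[\begin{array}{cccc|c}0&1&0&0&0\\0&1&0&1&0\\0&1&1&1&0\\1&1&1&1&0\end{array}\right]
$$

**Fig. 1.** *RVH with $D=16$. Superscripts show whether an odd entry is rounded up or down when halved. The output activates the modes $2,4,3,1$ in this order.*

## 4. Calculating controls with tight integral control deviation.

The theorem can now be read off from (3.1).

**Theorem 4.1.** *Let Assumption 2.1 hold and let $\alpha\in[0,1]^{N\times M}$ be a relaxed control. In $\mathcal O(NM\log(N+M))$ operations, RVH returns a binary control $\omega$ that satisfies (VC) and $d(\omega,\alpha)<\overline\Delta$.*

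*Proof.* After $k$ halvings, row $t$ of $X$ sums to $2^{L-k}t$. Thus Lemma 3.1 applies in each of the $L$ steps, which gives the runtime, and the final row $t$ sums to $t$.

*The slack column.* Row $t$ of $A$ sums to $t$, so each initial slack entry is a sum of $M$ fractional parts. The slack column therefore starts nonnegative with sum less than $NM\le D$. Each step keeps it nonnegative and at least halves its sum. Its final sum is less than one, so by integrality the column vanishes. Hence row $t$ of $\omega$ sums to $t-(t-1)=1$.

*The increments.* The initial increment $\lfloor DA_{t,i}\rfloor-\lfloor DA_{t-1,i}\rfloor$ is nonnegative, and it is zero if $\alpha_{t,i}=0$. By (3.1), both properties pass to the integer $\omega_{t,i}$. As its rows sum to one, $\omega$ is a binary control satisfying (VC).

*The entries.* The initial entry $\lfloor DA_{t,i}\rfloor$ lies between $2^L\lfloor A_{t,i}\rfloor$ and $2^L\lceil A_{t,i}\rceil$. By (3.1), an entry between two even integers is sent to an entry between their halves. After $L$ steps the entry equals $\Omega_{t,i}$, so

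$$
\lfloor A_{t,i}\rfloor\le\Omega_{t,i}\le\lceil A_{t,i}\rceil .
$$

Now (2.1) gives $d(\omega,\alpha)<\overline\Delta$. ∎

The same $\omega$ serves for every $\theta\ge1$, and $\log(N+M)=\mathcal O(\sqrt{N+M})$. We therefore obtain the theorem of Bestehorn and Kirches in full.

**Corollary 4.2** ([4, Theorem 4.4]). *Under Assumption 2.1, (CIA-VC) has a solution for every relaxed control and every $\theta\ge1$. One can be computed in $\mathcal O\big(\sqrt{2N+M\lfloor\theta+1\rfloor}\,NM\lfloor2\theta\rfloor\big)$ operations, and in particular in $\mathcal O(NM\sqrt{N+M})$ operations for $\theta=1$.*

No smaller constant is possible for $M\ge3$ [4, Theorem 4.6 and Corollary 4.7]. For completeness we verify this with a slight variant of the example of Liu and Reis [12, Proposition 4].

**Proposition 4.3.** *Let $\theta<1$ and $M\ge3$. There is a relaxed control on an equidistant grid for which (CIA-VC) has no solution.*

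*Proof.* Choose $n\in\mathbb N$ with $\epsilon:=1/(2n)<1-\theta$. Let $\alpha$ consist of $n$ consecutive copies of the three rows

$$
(\epsilon,\,0,\,1-\epsilon),\qquad(1-2\epsilon,\,2\epsilon,\,0),\qquad(\epsilon,\,0,\,1-\epsilon),
$$

with zeros in any further columns. Suppose that $\omega$ is a solution. For $0\le j<n$ we have $A_{3j+1,1}=j+\epsilon$ and $A_{3j+2,1}=j+1-\epsilon$. Since $\theta<1-\epsilon$, this forces $\Omega_{3j+1,1}=j$ and $\Omega_{3j+2,1}=j+1$.

Mode 1 is therefore active in the middle row of every copy, and (VC) excludes mode 2 from all other rows. Thus $\Omega_{3n,2}=0$, whereas $A_{3n,2}=2n\epsilon=1>\theta$, a contradiction. ∎

## 5. Conclusion.

On equidistant grids, rounding under vanishing constraints reduces to halving an integer matrix with even row sums. The entries of this matrix carry the deviation bound, its increments carry (VC), and its row sums ensure that exactly one mode is active. One elementary halving step respects all three, so repeating it proves existence and the runtime bound together.
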